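# Doubly Robust Self-Training at the Critical Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust self-training corrects a pseudo-label loss by a term computed on labeled data. Because the corrected loss is unstable, the weight of the correction is raised from 0 to 1 by a curriculum. We ask where the curriculum should stop. For cross-entropy with linear scores, the loss is unbounded below beyond a data-dependent critical weight. We prove that the student trained exactly at this weight is optimal in two senses. For any features and any number of classes, it is the minimax relabeling of the data, for relative margin-weighted error over a confidence cone. For Gaussian covariates, noiseless linear labels and unlimited unlabeled data, its test error is within a factor $(1+4\varepsilon^4)(1+O(1/d))$ of the minimax risk of learning from these losses, at every labeled sample size. Here $\varepsilon$ is the error of a linear teacher and $d$ is the dimension. Beyond the critical weight, gradient descent can turn a Bayes-optimal teacher into the worst possible classifier.

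## 1 Introduction

A student trained on pseudo-labels inherits the errors of its teacher. Zhu et al. (2023) remove this bias with a correction estimated from a small labeled sample, and prove that the resulting *doubly robust* loss has a small gradient at the true parameter. They also report that minimizing it directly can be unstable. Their experiments therefore multiply the correction by a weight that grows from 0 to 1, while their theory treats the endpoint. This suggests a question:

> *How far along the curriculum can the doubly robust loss be minimized, and at which weight should training stop?*

The first half concerns optimization and the second statistics. We show that they have the same answer, under the two criteria below.

### 1.1 Main results

Let $X_1,\dots,X_m$ be unlabeled, let $(X_i,Y_i)_{m<i\le N}$ be labeled, with $N=m+n$, and let $\hat f$ be a teacher. The curriculum loss is

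$$
\mathcal L_\alpha(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(X_i,\hat f(X_i))-\frac\alpha n\sum_{i=m+1}^N\Big(\ell_\theta(X_i,\hat f(X_i))-\ell_\theta(X_i,Y_i)\Big).
$$

The weights $\alpha=0$, $n/N$ and $1$ give training on pseudo-labels, standard self-training and doubly robust self-training. The *critical weight* $\alpha_c$ is the largest $\alpha$ for which $\mathcal L_\alpha$ is bounded below. Training at $\alpha_c$ produces the *critical student*.

**Theorem 1 (Informal).** *Consider cross-entropy with linear scores.*

1. *If the labels come from a linear classifier, the critical student removes a fraction $\alpha_c+O_P(n^{-1/2})$ of the teacher's margin-weighted error. No relabeling guarantees more than $\alpha_c$ against all linear classifiers for which the labeled sample is representative.*
2. *Suppose the covariates are Gaussian, $m=\infty$, and the labels and teacher are halfspaces that disagree with probability $\varepsilon\le1/2$. No algorithm that sees the labels only through the losses $\mathcal L_\alpha$ improves on the critical student's worst-case expected error by more than a factor $(1+4\varepsilon^4)\big(1+\frac{\sqrt2}{d-4}\big)$.*

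The rule needs no validation set, variance estimate or knowledge of the teacher's accuracy, since $\alpha_c$ is the value of a linear program. We also compute the high-dimensional limit of $\alpha_c$.

### 1.2 Related work

**Tuning debiased losses.** The correction also appears in prediction-powered inference (Angelopoulos et al., 2023a) and in Schmutz et al. (2022). Angelopoulos et al. (2023b) and Shoham et al. (2025) tune a different coefficient, which preserves unbiasedness, to reduce variance. Closest to our question, Frankel et al. (2026) allow bias and choose coefficients to reduce the mean-squared error of the gradient. Our weight is determined by boundedness alone, and our guarantees concern the resulting classifier.

**Unbounded empirical risks.** Unbiased risk estimators with negative terms are known to diverge and overfit (Kiryo et al., 2017; Chou et al., 2020), and the usual response is to modify them. Cover (1965), Candès and Sur (2020) and Koriyama and Bellec (2025) find sharp existence thresholds for losses whose summands are bounded below. That condition fails here at each labeled mistake of the teacher once $\alpha>n/N$. Section 2.4 adapts their conic method, with a Hilbert-space formulation as in Montanari et al. (2019). The reduction of a linear loss to a moment vector is standard (Wainwright and Jordan, 2008; Patrini et al., 2016).

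**Safe learning and reflections.** Minimax games over an unlabeled pool appear in Li and Zhou (2011), Balsubramani and Freund (2015) and Loog (2016). Ours has a different payoff and uncertainty set, and its solution does not depend on the size of that set. For Gaussian covariates the critical student turns out to be a batch form of the reflection update of Motzkin and Schoenberg (1954) and Dasgupta et al. (2009), whose monotonicity is classical. Biehl and Riegler (1994) optimize perceptron step sizes asymptotically. To our knowledge, the optimality of the critical weight is new in both of our senses.

## 2 The Critical Weight

Let the label set $\mathcal Y$ be finite, let $\Psi(x,y)\in\mathbb R^d$ be a feature map, and let

$$\ell_\theta(x,y)=\log\sum_{y'}e^{\theta\cdot\Psi(x,y')}-\theta\cdot\Psi(x,y).$$

This covers a softmax layer on any fixed representation. In the *binary case*, $\mathcal Y=\{\pm1\}$ and $\Psi(x,y)=yx$. We write $|\cdot|$ for the Euclidean norm.

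A *labeling* $p$ assigns a distribution $p_i$ on $\mathcal Y$ to each of the $N$ covariates. Its moment is $b(p)=\frac1N\sum_{i,y}p_i(y)\Psi(X_i,y)$. These moments form a polytope $\mathcal M$. Put

$$\Delta=\frac1n\sum_{i>m}\big(\Psi(X_i,Y_i)-\Psi(X_i,\hat f(X_i))\big),\qquad b_\alpha=b(\hat f)+\alpha\Delta .$$

Then $\mathcal L_\alpha(\theta)=\Lambda(\theta)-\theta\cdot b_\alpha$, where $\Lambda$ is the average log-partition function. Its gradient is $\nabla\Lambda(\theta)=b(p_\theta)$, where $p_\theta$ is the softmax labeling. Thus the curriculum moves a target moment along a straight line. If $\Delta=0$, the weight is irrelevant and we keep the teacher.

For a score vector $u$, let $\mathrm{gap}_u(x,y)=\max_{y'}u\cdot\Psi(x,y')-u\cdot\Psi(x,y)$. The *margin-weighted error* of $p$ is

$$W_u(p)=\frac1N\sum_{i,y}p_i(y)\,\mathrm{gap}_u(X_i,y)=\max_{b\in\mathcal M}u\cdot b-u\cdot b(p).$$

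It counts disagreements with the classifier $u$, weighted by their margins. If $u\cdot\Psi(x,y)=\mathbb P(Y=y\mid X=x)$, it is the excess misclassification rate on the pool.

**Proposition 1.** *Let $\Delta\ne0$ and $\alpha\ge0$. The loss $\mathcal L_\alpha$ is bounded below if and only if $b_\alpha\in\mathcal M$, which holds if and only if*

$$\alpha\le\alpha_c=\min\{W_v(\hat f):v\cdot\Delta=1\}.\tag{1}$$

*Moreover, $\alpha_c\ge n/N$. Run gradient descent on $\mathcal L_\alpha$ from any point, with a sufficiently small constant step $\eta$.*

- *If $\alpha\le\alpha_c$, then $b(p_{\theta_t})\to b_\alpha$.*
- *If $\alpha>\alpha_c$, then $\theta_t/t\to\eta(b_\alpha-\Pi_{\mathcal M}b_\alpha)\neq0$, where $\Pi$ denotes Euclidean projection.*

The proof is in Appendix A. Formally, a *critical student* is a labeling with moment $b_{\alpha_c}$, and a *critical direction* $v_c$ is a minimizer in (1). Every labeling with moment $b_\alpha$ satisfies

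$$W_u(p)=W_u(\hat f)-\alpha\,u\cdot\Delta\qquad\text{for all }u.\tag{2}$$

In particular, a critical student has $W_{v_c}(p)=0$. Up to ties it is therefore the classifier $\arg\max_y v_c\cdot\Psi(x,y)$, which extends it to new inputs.

### 2.1 Motivating example: A perfect teacher and noisy labels

Consider the binary case with $X=S\mu+Z$, where $S$ is a uniform sign, $Z\sim\mathcal N(0,I_d)$ and $|\mu|^2=d^{3/4}$. The label $Y$ is $S$, flipped independently with probability $\nu\in(0,1/2)$. The teacher is the Bayes classifier $\operatorname{sign}(\mu\cdot x)$.

**Proposition 2.** *Fix $m,n$, condition on exactly $k$ observed labels being flipped, where $1\le k<n/2$, and let $d\to\infty$. Then $\alpha_c=n/N$ with probability tending to one. The test error of the limiting direction of gradient descent converges in probability to $\nu$ if $\alpha=n/N$, and to $1-\nu$ for every fixed $\alpha>n/N$.*

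The proof is in Appendix B. The first limit is an instance of benign overfitting (Chatterji and Long, 2021). The second is the largest error that any classifier can have. It holds from every initialization, so a warm-up does not prevent it.

### 2.2 Guarantee for general features

If $u$ generates the labels, then $u\cdot\Delta$ is the teacher's margin-weighted error on the labeled sample, while $W_u(\hat f)$ is the same quantity on the whole pool. This motivates the cone

$$\mathcal C_\beta=\{u:W_u(\hat f)\le\beta\,u\cdot\Delta\}.$$

It contains the scores for which the labeled sample understates the teacher's error by at most a factor $\beta$. Such a cone covers the truth with high probability, at no explicit cost in dimension.

**Proposition 3.** *Let the data be i.i.d. and independent of $\hat f$. Fix $u$, and put $H=\mathrm{gap}_u(X,\hat f(X))$ and $J=H-\mathrm{gap}_u(X,Y)$. Assume these have finite variances and that $\mathbb EJ>0$. For every $\beta>\beta_u:=\mathbb EH/\mathbb EJ$, we have $u\in\mathcal C_\beta$ and $\alpha_c<\beta$ with probability at least*

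$$1-\frac1n\left(\frac{\mathrm{sd}(H)+\beta\,\mathrm{sd}(J)}{(\beta-\beta_u)\,\mathbb EJ}\right)^2 .$$

The condition $\mathbb EJ>0$ says that the labels agree with $u$ better than the teacher does. It allows noise, and it cannot be dropped: by (2), every positive weight hurts when $u\cdot\Delta<0$. For noiseless labels, $\beta_u=1$.

Our main result is deterministic, so it also applies to a teacher trained on the labeled sample.

**Theorem 2.** *Suppose $\Delta\neq0$ and $\mathcal M$ is not contained in a line. Let $\beta>\alpha_c$.*

1. *Every critical student $p$ satisfies $W_u(p)\le(1-\alpha_c/\beta)\,W_u(\hat f)$ for all $u\in\mathcal C_\beta$.*
2. *If any labeling $p$ satisfies $W_u(p)\le(1-r)\,W_u(\hat f)$ for all $u\in\mathcal C_\beta$, then $r\le\alpha_c/\beta$. Equality holds only if $p$ is a critical student.*

Both proofs are in Appendix C. The competitor in part 2 is arbitrary. It may be a student at another weight, its hard predictions, or the output of a nonlinear model. The minimax solution is the same for every $\beta>\alpha_c$, so neither the noise level nor a confidence level has to be supplied.

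For noiseless labels, Proposition 3 gives $\alpha_c\le1+O_P(n^{-1/2})$. Identity (2) then gives

$$W_u(p)/W_u(\hat f)=1-\alpha_c+O_P(n^{-1/2}).$$

So the critical weight also estimates how much of the teacher's error has been removed.

### 2.3 The case of Gaussian covariates

We now turn to ordinary test error. In the binary case, let $X\sim\mathcal N(0,I_d)$, $Y=\operatorname{sign}(u\cdot X)$ and $\hat f(x)=\operatorname{sign}(a\cdot x)$. Here $u,a$ are fixed unit vectors at angle $\varphi=\pi\varepsilon$, so the teacher's error is $\varepsilon$. Write $\mathrm{err}(v)$ for the test error of $\operatorname{sign}(v\cdot x)$.

By $m=\infty$ we mean that averages over the pool are replaced by expectations. Then $\mathcal M$ has support function $\mathbb E|v\cdot X|$, so it is the ball of radius $c_0=\sqrt{2/\pi}$. The line $b_\alpha$ starts on its boundary at $c_0a$ and leaves the ball at $c_0v$, where

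$$v=a-2\,\frac{a\cdot\Delta}{|\Delta|^2}\,\Delta.\tag{3}$$

This is the normalized critical direction. We set $v=a$ if $\Delta=0$.

The family $(\mathcal L_\alpha)_\alpha$ is determined by $(a,\Delta)$. Define

$$R^\star=\inf_h\ \sup_{u:\ \angle(u,a)=\varphi}\mathbb E\,\mathrm{err}\big(h(a,\Delta)\big).$$

The infimum is over all randomized rules, which may know $\varepsilon$ and may output any classifier. It includes every schedule, regularizer, full-batch optimizer and stopping rule applied to these losses.

**Theorem 3.** *Let $d\ge5$, $n\ge1$ and $0<\varepsilon\le1/2$. Almost surely, $\mathrm{err}(v)<\varepsilon$ whenever the teacher errs on a labeled point. Moreover,*

$$R^\star\le\mathbb E\,\mathrm{err}(v)\le(1+4\varepsilon^4)\Big(1+\frac{\sqrt2}{d-4}\Big)R^\star .$$

*The upper bound also holds with $R^\star$ replaced by $\mathbb E\min_{0\ne\theta\in\operatorname{span}(a,\Delta)}\mathrm{err}(\theta)$. For finite $m$, any critical direction satisfies $\mathbb E|\mathrm{err}(v_c)-\mathrm{err}(v)|\le C(d/N)^{1/4}$, with $C$ universal.*

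The proof is in Appendix D. For $d=768$ and $\varepsilon=0.1$, the factor is below $1.003$.

Since $\nabla\Lambda(\theta)$ is parallel to $\theta$, gradient descent started at zero or at the teacher stays in $\operatorname{span}(a,\Delta)$ under any schedule. The critical student therefore also competes with an oracle that picks the curriculum and stopping time using the true test error.

Rules that inspect individual labels can do better than $R^\star$. One way to use this information is to repeat the procedure.

**Proposition 4.** *With $m=\infty$, repeatedly replace the teacher by its critical student, reusing the same labeled sample. Almost surely the error never increases, and the sequence is constant after finitely many rounds. With probability at least $1-\delta$, the final error is at most $\min\{\varepsilon,\ C(d+\log(1/\delta))/n\}$.*

The proof is in Appendix E.

### 2.4 Location of the critical weight

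We finally compute $\alpha_c$, and hence the minimax value in Theorem 2, in high dimensions. Consider the binary case with $X\sim\mathcal N(0,I_d)$. Let $Z$ consist of the first $d_0$ coordinates, with $d_0$ fixed, and let $F=\hat f(X)$. Assume that $(Z,F,Y)$ has a fixed law and is independent of the other coordinates, and that $\varepsilon=\mathbb P(F\ne Y)>0$. This allows noisy labels and nonlinear teachers.

Let $I\sim\mathrm{Bernoulli}(\lambda)$ and $g\sim\mathcal N(0,1)$ be independent of each other and of $(Z,F,Y)$. Put $T_r=F+rI(Y-F)$. Call $r\ge0$ *feasible* if some function $w$ of $(Z,F,Y,I,g)$ satisfies

$$|w|\le1,\qquad\mathbb E[(w-T_r)Z]=0,\qquad\mathbb E[wg]\ge\sqrt\kappa\,\|w-T_r\|_{L^2}.\tag{4}$$

Let $r_\infty$ be the supremum of the feasible values.

**Theorem 4.** *If $n/N\to\lambda\in(0,1)$ and $d/N\to\kappa\in(0,1)$, then $\alpha_c\to\lambda r_\infty$ in probability. As $\lambda\to0$ with $\kappa/\lambda=\gamma$ fixed, $\lambda r_\infty$ tends to the largest root $\bar\alpha$ of*

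$$Q(\alpha)=|\mu_\alpha|^2+4\varepsilon\gamma\alpha^2-\frac2\pi,\qquad\mu_\alpha=(1-\alpha)\mathbb E[FZ]+\alpha\mathbb E[YZ].$$

*Also, $\alpha_c\to\bar\alpha$ in probability when $m=\infty$ and $d/n\to\gamma\in(0,\infty)$.*

The proof is in Appendix F. The formula has two consequences for $m=\infty$.

- **The endpoint can be out of reach.** We have $\bar\alpha>1$ exactly when $4\varepsilon\gamma<2/\pi-|\mu_1|^2$. For purely random labels, boundedness of the doubly robust loss thus requires $\pi$ labels per dimension, whereas Cover's threshold for logistic regression is 2. For noiseless linear labels, $\bar\alpha<1$ for every $\gamma>0$.

- **The best shrinkage weight is never beyond the critical one.** Let $D=|\mu_1-\mu_0|>0$. The moment error $|b_\alpha-\mathbb E[YX]|^2$ tends to $(1-\alpha)^2D^2+4\varepsilon\gamma\alpha^2$, which is minimized at $\alpha^\star=D^2/(D^2+4\varepsilon\gamma)$. Substitution gives
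$$Q(\alpha^\star)=(1-\alpha^\star)|\mu_0|^2+\alpha^\star|\mu_1|^2-2/\pi\le0.$$
Hence $\alpha^\star\le\bar\alpha$, with equality exactly when both $F$ and $Y$ are homogeneous halfspaces.

## 3 Numerical Illustration

In the model of Section 2.3, with $m=\infty$ and $d/n\to\gamma$, the formulas of Appendix F give

$$\bar\alpha=\frac{1-\cos\varphi}{1-\cos\varphi+\gamma\varphi},\qquad1-\cos\varphi_c=(1-\bar\alpha)(1-\cos\varphi),\qquad\tan^2\varphi_1=2\gamma\varphi .$$

Here $\varphi_c$ and $\varphi_1$ are the limiting angles to $u$ of the critical student and of gradient descent at $\alpha=1$. The table evaluates these formulas for a teacher with 5% error; it is not a simulation.

| $d/n$ | $\bar\alpha$ | Error at $\alpha=0$ | Error at $\alpha=1$ | Error at $\alpha_c$ |
|---|---|---|---|---|
| 0.01 | 0.887 | 5% | 1.78% | **1.68%** |
| 0.1 | 0.439 | 5% | 5.58% | **3.74%** |
| 1 | 0.073 | 5% | 16.26% | **4.81%** |

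## 4 Conclusions

The last weight at which the doubly robust loss is bounded below gives an exactly minimax relabeling for arbitrary features, and nearly minimax test error for Gaussian halfspaces. The second result assumes noiseless labels and compares rules based on the curriculum losses. Under noise, Section 2.4 shows that the critical weight overshoots the best weight for moment estimation. All our results concern linear scores. Whether a similar stopping rule exists for deep networks trained for a finite time remains open.

## A Proof of Proposition 1

We have $0\le\Lambda(\theta)-\max_{b\in\mathcal M}\theta\cdot b\le\log|\mathcal Y|$. So $\mathcal L_\alpha\ge0$ if $b_\alpha\in\mathcal M$. Otherwise $\mathcal L_\alpha\to-\infty$ along a direction that separates $b_\alpha$ from $\mathcal M$.

Next, $b_\alpha\in\mathcal M$ if and only if $\alpha\,v\cdot\Delta\le W_v(\hat f)$ for all $v$. Since $W_v\ge0$, only vectors with $v\cdot\Delta>0$ matter. Finitely many suffice because $\mathcal M$ is a polytope. This proves (1). The labeling used by standard self-training has moment $b_{n/N}$, so $\alpha_c\ge n/N$.

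Let $K$ be a Lipschitz constant of $\nabla\Lambda$, and let $\eta\le1/K$. Each step decreases the loss by at least $\frac\eta2|\nabla\mathcal L_\alpha(\theta_t)|^2$. If the loss is bounded below, it follows that $b(p_{\theta_t})-b_\alpha\to0$. The same argument applies to any target $b\in\mathcal M$, so the range of $\nabla\Lambda$ has closure $\mathcal M$.

Pazy (1971) proves that, for a nonexpansive map $\mathcal T$ of a Hilbert space, $-\mathcal T^t\theta/t$ converges to the least-norm element of the closure of the range of $\mathrm{Id}-\mathcal T$. The map $\mathcal T=\mathrm{Id}-\eta\nabla\mathcal L_\alpha$ is nonexpansive, and that closure is $\eta(\mathcal M-b_\alpha)$. This gives the last claim. The statements about gradient descent hold for $m=\infty$ by the same proof. ∎

## B Proof of Proposition 2

Condition on the signs $S_i$ and on the flips, and let $\Gamma$ be the Gram matrix of the $X_i$. In probability, $\Gamma/d\to I_N$ and $\mu\cdot X_i/d^{3/4}\to S_i$. So with probability tending to one, the $X_i$ are linearly independent and $\hat f(X_i)=S_i$ for all $i$.

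Suppose $v=\sum_ic_iX_i$, where $c\to c^\infty$ and $\sum_ic_i^\infty S_i\neq0$. Then

$$\frac{\mu\cdot v}{|v|}=(1+o_P(1))\,d^{1/4}\,\frac{\sum_ic_i^\infty S_i}{|c^\infty|}.$$

The test error of $v$ is $\nu+(1-2\nu)\Phi(-\mu\cdot v/|v|)$, where $\Phi$ is the normal distribution function. It tends to $\nu$ if the sum is positive and to $1-\nu$ if it is negative.

Write $b_\alpha=\frac1N\sum_iT_iX_i$. Here $T_i=-(2\alpha N/n-1)S_i$ at the $k$ flipped points and $T_i=S_i$ elsewhere. Also $\mathcal M=\{\frac1N\sum_iw_iX_i:w\in[-1,1]^N\}$. Linear independence now gives $\alpha_c=n/N$.

At $\alpha=n/N$ we have logistic regression on separable data, so the direction of gradient descent converges to the maximum-margin separator (Soudry et al., 2018, Theorem 3). The vector $c=d\,\Gamma^{-1}T$ tends to $T$, so it eventually has the signs of $T$. By the KKT conditions, $\sum_ic_iX_i$ is then a positive multiple of that separator. Finally, $\sum_iT_iS_i=N-2k>0$.

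For $\alpha>n/N$, Proposition 1 gives $c=T-w$, where $w$ minimizes $(T-w)^\top\Gamma(T-w)$ over the cube. Since $\Gamma/d\to I_N$, the vector $w$ tends to the coordinatewise clipping of $T$. Hence $\sum_ic_i^\infty S_i=-2k(\alpha N/n-1)<0$. ∎

## C Proofs of Proposition 3 and Theorem 2

**Proposition 3.** The variable $u\cdot\Delta$ averages $n$ copies of $J$, and $W_u(\hat f)$ averages $N$ copies of $H$. So $\beta\,u\cdot\Delta-W_u(\hat f)$ has mean $(\beta-\beta_u)\mathbb EJ$ and standard deviation at most $(\mathrm{sd}(H)+\beta\,\mathrm{sd}(J))/\sqrt n$. By Chebyshev's inequality, it is positive with the stated probability. In that case $u\in\mathcal C_\beta$ and $u\cdot\Delta>0$, and (1) gives $\alpha_c<\beta$. ∎

**Theorem 2.** Part 1 follows from (2), because $u\cdot\Delta\ge W_u(\hat f)/\beta$ on $\mathcal C_\beta$.

For part 2, the map $u\mapsto W_u(\hat f)$ is continuous, sublinear and nonnegative. Thus $\mathcal C_\beta$ is a closed convex cone contained in $\{u:u\cdot\Delta\ge0\}$, and $W_u(\hat f)=\beta\,u\cdot\Delta$ on its boundary. The point $v_c$ is interior, since $W_{v_c}(\hat f)=\alpha_c<\beta=\beta\,v_c\cdot\Delta$.

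The cone is not a half-space. Otherwise it would equal $\{u:u\cdot\Delta\ge0\}$, so $W_u(\hat f)=0$ for all $u\perp\Delta$. This would force $\mathcal M\subset b_0+\mathbb R\Delta$.

If a closed convex set is neither a half-space nor the whole space, each of its interior points lies on a segment joining two boundary points (Rockafellar, 1970, Theorem 18.4). So $\mathcal C_\beta$ is the convex hull of its boundary.

Put $e=b(p)-b_0$, so that $u\cdot e=W_u(\hat f)-W_u(p)$. On the boundary, the hypothesis reads

$$u\cdot(e-r\beta\Delta)\ge0.$$

This inequality is linear in $u$, so it holds on all of $\mathcal C_\beta$. At $v_c$ it gives

$$0\le v_c\cdot(e-r\beta\Delta)=\alpha_c-W_{v_c}(p)-r\beta\le\alpha_c-r\beta.$$

Hence $r\le\alpha_c/\beta$. In case of equality, a linear function that is nonnegative on $\mathcal C_\beta$ vanishes at an interior point, so it is identically zero. Then $e=\alpha_c\Delta$, and $p$ is a critical student. ∎

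## D Proof of Theorem 3

Let $\varphi_c=\angle(u,v)$, and let $\varphi_0$ be the angle between $u$ and $\operatorname{span}(a,\Delta)$. Then $\mathrm{err}(v)=\varphi_c/\pi$, and the least error in the span is $\varphi_0/\pi$. The laws of both angles depend on $u$ only through $\varphi$, which gives $R^\star\le\mathbb E\,\mathrm{err}(v)$.

**Step 1: $R^\star\ge\mathbb E\varphi_0/\pi$.** Draw $u$ uniformly among unit vectors at angle $\varphi$ from $a$. The law of $(u,\Delta)$ is invariant under the group of orthogonal maps that fix $a$.

Let $u'$ be the reflection of $u$ across $\operatorname{span}(a,\Delta)$. The map $(u,\Delta)\mapsto(u',\Delta)$ commutes with the group and preserves each orbit. Averaging over Haar measure shows that it preserves the law.

The classifiers $u$ and $u'$ disagree with probability $2\varphi_0/\pi$. So the errors of $h(a,\Delta)$ against them sum to at least $2\varphi_0/\pi$. The two errors have the same expectation, which proves the claim.

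It remains to compare $\mathbb E\varphi_c$ with $\mathbb E\varphi_0$. Condition on the number $k$ of labeled mistakes. If $k=0$, both angles equal $\varphi$, so assume $k\ge1$.

**Step 2: exact formulas.** Put $s=\sin(\varphi/2)$ and $c=\cos(\varphi/2)$, so $s\le c$. Choose coordinates with $u=(s,c,0)$ and $a=(-s,c,0)$.

At the mistakes, the vectors $Y_iX_i$ are independent Gaussians conditioned on $c|x_2|<sx_1$. They can therefore be written $(R_i\cos\omega_i,R_i\sin\omega_i,G_i)$, with independent $R_i^2\sim\chi_2^2$, $\omega_i\sim\mathrm{Unif}(-\varphi/2,\varphi/2)$ and $G_i\sim\mathcal N(0,I_{d-2})$. Write their sum as $S=(A,B,G)=n\Delta/2$, and put $\rho=|G|/|S|\in(0,1)$.

By (3), $u\cdot v=\cos\varphi+2(s^2A^2-c^2B^2)/|S|^2$. Since $c|B|<sA$, we get $\varphi_c<\varphi$, the first claim of the theorem. Rearranging gives the first formula below. The second follows by projecting $u$ and $S$ onto $a^\perp$.

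$$\sin^2\frac{\varphi_c}2=s^2\rho^2+\frac{B^2}{|S|^2},\qquad\sin\varphi_0=\frac{2sc\,|G|}{\sqrt{(cA+sB)^2+|G|^2}}.\tag{5}$$

We compare these angles through

$$\psi=2\arcsin(s\rho),\qquad\psi_0=\arcsin\frac{2sc\rho}{\sqrt{c^2+s^2\rho^2}}.$$

**Step 3: $\mathbb E\varphi_c\le\big(1+\frac{\sqrt2}{d-4}\big)\mathbb E\psi$.** By (5), $\sin(\varphi_c/2)\le s\rho+B^2/(2s|G||S|)$. Since $\arcsin$ is $(1/c)$-Lipschitz on $[0,s]$,

$$\varphi_c\le\psi+\frac{B^2}{sc\,|G||S|}.$$

An increasing and a decreasing function of one real variable have nonpositive covariance. Three applications of this fact give

$$\mathbb E\frac{B^2}{|G||S|}\le s^2\,\mathbb E\frac{\sum_iR_i^2}{|G||S|}\le2s^2\,\mathbb E\frac k{|G||S|}\le\frac{2s^2}{d-4}\,\mathbb E\rho .$$

- For the first inequality, condition on everything except the signs of the $\omega_i$. Then $A$ is fixed, $1/|S|$ decreases in $B^2$, and $B^2$ has conditional mean $\sum_iR_i^2\sin^2\omega_i\le s^2\sum_iR_i^2$.
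- For the second, treat each $i$ by conditioning on everything except $R_i$. The quantity $A^2+B^2=\sum_{j,l}R_jR_l\cos(\omega_j-\omega_l)$ increases in $R_i$ because $\varphi\le\pi/2$, and $\mathbb ER_i^2=2$.
- For the third, condition on $(A,B)$ and write $k/(|G||S|)=\rho\cdot k/|G|^2$. The first factor increases in $|G|$ and the second decreases. Since $|G|^2/k\sim\chi^2_{d-2}$, the second has mean $1/(d-4)$.

The claim follows from $2s\rho\le\psi$ and $1/c\le\sqrt2$.

**Step 4: $\psi\le(1+4\varepsilon^4)\psi_0$.** Direct calculation gives

$$\sin^2\psi-\sin^2\psi_0=\frac{s^4\rho^2(1-\rho^2)}{c^2}\,\sin^2\psi_0 .$$

Thus $\psi_0\le\psi\le\pi/2$. The left side equals $\int_{\psi_0}^\psi2\sin t\cos t\,dt$, so it is at least $2(\psi-\psi_0)\sin\psi_0\cos\psi$. Moreover,

$$\cos\psi-2c^2\rho^2(1-\rho^2)=1-2\rho^2+2c^2\rho^4\ge(1-\rho^2)^2\ge0 .$$

Together these give $\psi-\psi_0\le\frac14\tan^4(\varphi/2)\sin\psi_0$. Convexity of $\tan$ on $[0,\pi/4]$ gives $\tan(\varphi/2)\le2\varepsilon$, which proves the claim.

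**Step 5: $\mathbb E\psi_0\le\mathbb E\varphi_0$.** For fixed $G$, formula (5) expresses $\varphi_0$ as a convex decreasing function of $(cA+sB)^2$. The law of $S$ is invariant under $B\mapsto-B$. The average of $(cA\pm sB)^2$ is

$$c^2A^2+s^2B^2\le c^2(1-\rho^2)|S|^2 .$$

At the right-hand value the function equals $\psi_0$, so Jensen's inequality proves the claim. Steps 1 and 3–5 give both upper bounds for $m=\infty$.

**Step 6: finite $m$.** Let

$$\zeta=\sup_{|x|=1}\big|W_x(\hat f)/c_0-(1-a\cdot x)\big|.$$

Here $W_x(\hat f)$ averages $N$ copies of $|x\cdot X|-\hat f(X)\,x\cdot X$, whose mean is $c_0(1-a\cdot x)$. Symmetrization and contraction give $\mathbb E\zeta\le C\sqrt{d/N}$.

Rescale $v_c$ to unit length. It suffices to show $|v_c-v|\le6\sqrt\zeta$, and we may assume $\Delta\neq0$ and $\zeta\le1$. Put

$$e=\Delta/|\Delta|,\qquad q=-a\cdot e,\qquad\tau=\alpha_c|\Delta|/c_0,\qquad z=a+\tau e .$$

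Then $v=a+2qe$. For unit $x$ we have $W_x(\hat f)/c_0\ge\tau\,e\cdot x$, with equality at $v_c$. Hence $|z|\le1+\zeta$ and $z\cdot v_c\ge1-\zeta$. It follows that

$$|z-v_c|^2\le5\zeta,\qquad\tau|\tau-2q|=\big||z|^2-1\big|\le3\zeta .$$

If $\tau\ge q$, then $|\tau-2q|\le\tau$, so $|z-v|^2\le3\zeta$.

If $\tau<q$, then $c_0(a+qe)\notin\mathcal M$, so some unit $x$ has $W_x(\hat f)/c_0<q\,e\cdot x$. This gives $\sqrt{1-q^2}=|a+qe|>1-\zeta$. Therefore $|z-v|^2\le4q^2\le8\zeta$.

In both cases $|v_c-v|\le(\sqrt5+\sqrt8)\sqrt\zeta\le6\sqrt\zeta$. ∎

## E Proof of Proposition 4

The termination argument follows Motzkin and Schoenberg (1954). While mistakes remain, $a_{t+1}=a_t-2(a_t\cdot e_t)e_t$, where $e_t$ is the normalized sum of $Y_iX_i$ over the current mistakes. In particular $a_t\cdot e_t\le0$.

There are finitely many possible $e_t$, and almost surely they all satisfy $u\cdot e_t\ge\sigma$ for some $\sigma>0$. Thus $u\cdot(a_{t+1}-a_t)\ge\sigma|a_{t+1}-a_t|$. So the error never increases, and $a_t$ converges to some $a_\infty$.

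Every value of $e_t$ that occurs infinitely often is orthogonal to $a_\infty$. Eventually all the reflections fix $a_\infty$, so $|a_t-a_\infty|$ is eventually constant, and hence zero. A fixed point satisfies $Y_i\,a_\infty\cdot X_i\ge0$ for every labeled point.

With probability at least $1-\delta$, every homogeneous halfspace consistent with $n$ Gaussian examples has error at most $C(d+\log(1/\delta))/n$ (Balcan and Long, 2013). Apply this to $a_\infty+tu$ and let $t\downarrow0$. ∎

## F Proof of Theorem 4

Write $\|\cdot\|$ for the $L^2$ norm and $\xi=w-T_r$, and note that $\mathbb E[wg]=\mathbb E[\xi g]$. The value $r=1$ is feasible with $\xi=0$. Large $r$ is infeasible because $\mathbb E[wg]\le1$. So $1\le r_\infty<\infty$. Since $\alpha_c\ge n/N$, it suffices to decide whether $b_{rn/N}\in\mathcal M$ for each fixed $r>1$ with $r\ne r_\infty$.

**Reduction to a cone.** Put $I_i=\mathbf 1\{i>m\}$ and $T_i=F_i+rI_i(Y_i-F_i)$. Define

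$$\mathcal P=\Big\{\xi\in\mathbb R^N:\ |T_i+\xi_i|\le1\text{ for all }i,\ \sum_i\xi_iZ_i=0\Big\}.$$

Let $\mathcal K$ be the polyhedral cone generated by $\mathcal P$, with $\mathcal K=\{0\}$ if $\mathcal P$ is empty. With probability tending to one there is a labeled mistake, so $0\notin\mathcal P$.

On that event, $b_{rn/N}\in\mathcal M$ if and only if $\mathcal K\cap L\neq\{0\}$, where $L$ is the orthogonal complement of the last $d-d_0$ columns of the data matrix. This subspace is uniformly distributed and independent of $\mathcal K$.

Let $\mathbf g\sim\mathcal N(0,I_N)$ be independent of the data, and put $\delta(\mathcal K)=\mathbb E_{\mathbf g}|\Pi_{\mathcal K}\mathbf g|^2$. Amelunxen et al. (2014, Theorem I) show the following for every $\eta\in(0,1)$. If $\delta(\mathcal K)-\operatorname{codim}L\ge\sqrt{8N\log(4/\eta)}$, the intersection is nontrivial with probability at least $1-\eta$. If $\operatorname{codim}L-\delta(\mathcal K)$ is at least this large, the probability is at most $\eta$.

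The function

$$|\Pi_{\mathcal K}\mathbf g|=\max\Big\{0,\ \sup_{\xi\in\mathcal P}\mathbf g\cdot\xi/|\xi|\Big\}$$

is 1-Lipschitz in $\mathbf g$, so it equals $\sqrt{\delta(\mathcal K)}+O_P(1)$. It therefore suffices to separate $|\Pi_{\mathcal K}\mathbf g|^2/N$ from $\kappa$.

**Case $1<r<r_\infty$.** Take a feasible $r'>r$ with witness $\xi'$, and let $E=\{I=1,\,Y\neq F\}$. On $E$ we have $-Y\xi'\in[2(r'-1),2r']$. Choose $\sigma$ with $\frac{r-1}{r'-1}<\sigma<\frac r{r'}$, and put $\xi=\sigma\xi'$. Then $\xi$ is bounded and nonzero, it satisfies (4) at $r$, and $|T_r+\xi|$ is bounded away from 1 on $E$.

Add to $\xi$ a small positive multiple of $\mathbf 1_E\operatorname{sign}(g)\mathbf 1\{|g|>R\}$, where $R>\sqrt\kappa\,\|\xi\|_\infty/\|\xi\|$. This preserves $\mathbb E[\xi Z]=0$ and the slack on $E$. The derivative of $\mathbb E[\xi g]-\sqrt\kappa\|\xi\|$ in this direction is positive. So we may assume $\mathbb E[\xi g]>\sqrt\kappa\|\xi\|$.

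Evaluate $\xi$ at $(Z_i,F_i,Y_i,I_i,g_i)$ to obtain $\xi_i$. By the law of large numbers, $z_N=\frac1N\sum_i\xi_iZ_i\to0$. Let $E'=E\cap\{|Z|\le R'\}$ have positive probability. Since $Z$ has a density, $H_N=\frac1N\sum_i\mathbf 1_{E'_i}Z_iZ_i^\top$ has a positive definite limit.

Subtracting $\mathbf 1_{E'_i}Z_i^\top H_N^{-1}z_N$ from $\xi_i$ is a uniformly $o_P(1)$ change. With probability tending to one, it produces a point of $\mathcal P$. Hence

$$|\Pi_{\mathcal K}\mathbf g|/\sqrt N\ge\mathbb E[\xi g]/\|\xi\|-o_P(1),$$

and the leading term exceeds $\sqrt\kappa$.

**Case $r>r_\infty$.** The set $\Xi=\{w-T_r:|w|\le1\}$ is convex and weakly compact in $L^2$. Therefore

$$\{(x,\mathbb E[\xi Z]):\ \xi\in\Xi,\ x\le\mathbb E[\xi g]-\sqrt\kappa\|\xi\|\}$$

is closed and convex. By infeasibility it omits the origin. Strict separation gives $\sigma\ge0$ and $t\in\mathbb R^{d_0}$ with

$$\sup_{\xi\in\Xi}\big\{\sigma(\mathbb E[\xi g]-\sqrt\kappa\|\xi\|)+t\cdot\mathbb E[\xi Z]\big\}<0 .$$

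Since $\Xi$ is bounded, we may perturb $\sigma$ to be positive, rescale it to 1, and replace $\kappa$ by some $\kappa'<\kappa$.

Now $-\sqrt{\kappa'}\|\xi\|$ is the minimum of $-\mathbb E[\xi U]$ over $\|U\|^2\le\kappa'$. The minimax theorem for bilinear forms on weakly compact convex sets gives one such $U$ for which $V=g+t\cdot Z-U$ satisfies

$$\mathbb E[|V|-T_rV]=\sup_{\xi\in\Xi}\mathbb E[\xi V]<0 .$$

With probability tending to one, $\sum_i(|V_i|-T_iV_i)<0$. Every $\xi\in\mathcal P$ then has

$$\mathbf g\cdot\xi=\sum_i\xi_i(V_i+U_i)\le|\xi|\Big(\sum_iU_i^2\Big)^{1/2}.$$

So $|\Pi_{\mathcal K}\mathbf g|^2/N\le\kappa'+o_P(1)$. This proves $\alpha_c\to\lambda r_\infty$.

**Many unlabeled points.** Put $r=\alpha/\lambda$ and $\kappa=\gamma\lambda$. Then $\mathbb E[T_rZ]=\mu_\alpha$. Since $\|w-F\|\le2$, the quantity $\sqrt\kappa\|w-T_r\|$ is within $2\sqrt\kappa$ of $2\alpha\sqrt{\varepsilon\gamma}$.

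The pairs $(\mathbb E[wZ],\mathbb E[wg])$ fill the ball of radius $c_0$. So as $\lambda\to0$, every $\alpha\ge0$ with $Q(\alpha)<0$ is eventually feasible. Also, feasible weights stay bounded, and their limit points satisfy $Q\le0$. Since $Q$ is strictly convex and $Q(0)\le0$, it follows that $\lambda r_\infty\to\bar\alpha$.

Finally, let $m=\infty$. The first $d_0$ coordinates of $b_\alpha$ converge to $\mu_\alpha$. Given $(Z_i,F_i,Y_i)_i$, the remaining coordinates are independent centered Gaussians of variance $\alpha^2n^{-2}\sum_i(Y_i-F_i)^2$, with the sum over labeled points. Their squared norm therefore tends to $4\varepsilon\gamma\alpha^2$. The coefficients of the quadratic $|b_\alpha|^2-c_0^2$ thus converge to those of $Q$, and its largest root $\alpha_c$ converges to $\bar\alpha$. ∎
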